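# Towards Understanding Delayed SGD at a Fixed Learning Rate: A Smaller Generalization Error and a Larger Test Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous training runs stochastic gradient descent (SGD) with stale gradients, and both upper bounds and experiments have suggested that the delay helps generalization. We ask what the delay $\tau$ does by itself, when the learning rate is fixed and least squares training reaches its steady state. We show that the generating function of delayed SGD is governed by the Poisson kernel of a strip. Consequently, for every training set and every test point, the limiting expected loss is a power series in $\tau$ with nonnegative coefficients. A fixed delay therefore improves no prediction. Nevertheless, under homoscedastic label noise the generalization error decreases with the delay, because the training loss rises faster than the test loss. We prove this for large samples and small learning rates in fixed dimension. In proportional dimension we give an explicit formula, which can pass through zero and tend to $-\infty$. Random delays behave differently: occasional stragglers can shrink the excess test loss caused by SGD noise by an arbitrary factor.

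## 1 Introduction

Large models are commonly trained by many workers that send stochastic gradients to a shared server. If the server does not wait for all of them, each gradient is out of date on arrival. The basic model of this procedure is delayed SGD,
$$w_{t+1}=w_t-\eta\nabla f(w_{t-\tau};z_{i_t}),$$
with learning rate $\eta$ and delay $\tau$.

Deng et al. [1] proposed that delay reduces the generalization error, that is, the expected test loss minus the training loss. For least squares with $n$ samples and $T$ iterations, they gave the bound $\widetilde{\mathcal O}((T-\tau)/n\tau)$. The factor $1/\tau$ enters through their restriction $\eta=\mathcal O(1/\tau)$, whereas their experiments keep $\eta$ fixed. Moreover, a decreasing upper bound does not make the error itself decrease. This leaves a basic question.

*At a fixed learning rate, once training has settled, does a larger delay give a smaller generalization error? If so, does it give a better model?*

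The question is not one-dimensional. The empirical Hessian, the covariance of the gradient noise and the covariance of the test inputs need not commute, and the noise depends on the iterate. We analyze the exact multi-pass algorithm, with no diffusion approximation. Our contributions are the following.

- For every training set and every test point, the limiting expected loss is nondecreasing and convex in $\tau$. All its higher differences are nonnegative too. This holds throughout the mean-square stable range (Theorem 1).
- With homoscedastic labels, large samples and small learning rates, each extra unit of delay strictly reduces the generalization error. We find the leading constant (Theorem 2).
- When the dimension is proportional to $n$, this reduction is of order one. The generalization error can change sign and diverge (Theorem 3 and Section 7).
- Random delays with a nonincreasing law, such as uniform delays, do not help at leading order. A two-point straggler law can help by an arbitrary factor (Theorem 4).

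## 2 Related work

**Delayed gradient methods.** Convergence rates under delay are studied in [4], [5], [6], and the generating function used here and in [1] comes from [4]. Its exact stability interval is due to Levin and May [7]. The steady-state error of delayed LMS filters is studied in [8]. Küchler and Mensch [9] computed the stationary variance of the scalar delayed Langevin equation.

The closest predecessor of Theorem 1 is Theorem 3.4 of Ghaedsharaf et al. [10]. They show that the output variances of a continuous-time consensus network increase with the delay, when the noise is additive with identity covariance. Yu et al. [11] obtain a higher error floor for asynchronous SGD in a diffusion model with isotropic noise. In these models the quadratic problem separates into independent eigendirections.

**Stability and generalization.** The stability approach of [12] gives upper bounds for asynchronous SGD in [1], [2], [3]. These bounds do not compare the actual errors at two delays. Without delay, the covariance equation and the positive-operator arguments that we use are standard [13], [14], and exact high-dimensional limits appear in [15]. Negative generalization errors of SGD are known in general stochastic convex optimization [16].

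Two further tools are borrowed. Reducing delayed covariances to a boundary value problem is the method of delay Lyapunov matrices [17]. Proving matrix inequalities through Fourier transforms of hyperbolic functions follows [18]. To our knowledge, the resulting comparison for arbitrary noncommuting and multiplicative noise is new, as are Theorems 2–4.

## 3 Preliminaries

**Notation.** We write $M\preceq N$ if $N-M$ is positive semidefinite (PSD). A linear map on symmetric matrices is *positive* if it preserves PSD matrices. If a positive map satisfies $\mathcal P(Q)\preceq qQ$ for some $Q\succ0$, its spectral radius is at most $q$. We put
$$g(t)=\sec t+\tan t=\sum_{k\ge0}g_kt^k,\qquad |t|<\pi/2 .$$
All $g_k$ are positive, and $g_0=g_1=1$.

### 3.1 Problem formulation

The loss at $z=(x,y)\in\mathbb R^d\times\mathbb R$ is $f(w;z)=\frac12(x^\top w-y)^2$. The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal D$ with finite second moments. Let $F_S$ and $F$ be the empirical and population risks, and set
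$$X_i=x_ix_i^\top,\qquad A=\frac1n\sum_iX_i,\qquad H=\mathbb E\,xx^\top .$$
Let $\hat w$ be the minimizer of $F_S$ nearest to the initial point, with residuals $r_i=x_i^\top\hat w-y_i$. Define
$$\Sigma=\frac1n\sum_ir_i^2X_i,\qquad
\mathcal V(C)=\frac1n\sum_i(X_i-A)C(X_i-A)=\frac1n\sum_i(x_i^\top Cx_i)X_i-ACA .$$
The map $\mathcal V$ is positive.

### 3.2 Delayed gradient methods

As in [1], we start from $w_0=\dots=w_\tau$ and draw the indices $i_t$ independently and uniformly. The vector $u_t=w_t-\hat w$ stays in the range of $A$. We work on that subspace, where $A\succ0$, and extend matrices by zero. For $t\ge\tau$,
$$u_{t+1}=u_t-\eta Au_{t-\tau}-\eta\xi_t,\qquad \xi_t=(X_{i_t}-A)u_{t-\tau}+r_{i_t}x_{i_t}.$$
Given $S$, the $\xi_t$ are martingale differences. The generating function
$$\pi(s)=(I-sI+\eta As^{\tau+1})^{-1}=\sum_{k\ge0}\pi_ks^k$$
solves the recursion:
$$u_t=\pi_tu_0-\eta\sum_{j=\tau}^{t-1}\pi_{t-1-j}\,\xi_j. \tag{1}$$
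We write $\mathcal T_\tau(N)=\eta^2\sum_k\pi_kN\pi_k$.

### 3.3 Stability and generalization

Let $\mathbb E_{\mathcal A}$ denote expectation over the algorithm with $S$ fixed.

**Definition 1 (mean-square stability).** The pair $(\eta,\tau)$ is *stable* for $S$ if $\sum_t\mathbb E_{\mathcal A}\|w_t-w_t'\|^2<\infty$ for any two runs that share their indices and have $w_0-w_0'$ in the range of $A$.

**Lemma 1.** *The pair $(\eta,\tau)$ is stable if and only if*
$$\eta\|A\|<2\sin\frac{\pi}{4\tau+2} \tag{2}$$
*and $\mathcal T_\tau\mathcal V$ has spectral radius less than one. In that case $\mathbb E_{\mathcal A}u_t\to0$ and*
$$\mathbb E_{\mathcal A}u_tu_t^\top\to C_\tau:=\sum_{m\ge0}(\mathcal T_\tau\mathcal V)^m\mathcal T_\tau\Sigma. \tag{3}$$

The limiting loss at a point $z$ and the limiting generalization gap are therefore
$$\ell_\tau(z):=\lim_t\mathbb E_{\mathcal A}f(w_t;z)=f(\hat w;z)+\tfrac12x^\top C_\tau x, \tag{4}$$
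$$G_S(\tau):=\lim_t\mathbb E_{\mathcal A}[F(w_t)-F_S(w_t)]=F(\hat w)-F_S(\hat w)-\tfrac12\operatorname{tr}\big((A-H)C_\tau\big). \tag{5}$$
The steady-state generalization error is $\mathbb E\,G_S(\tau)$. The assumptions below are used only in Theorems 2 and 3.

**Assumption 1 (homoscedastic labels).** $\mathbb E[y\mid x]=x^\top w_*$ and $\operatorname{Var}(y\mid x)=\sigma^2>0$.

**Assumption 2 (bounded inputs).** $\|x\|^2\le\mu$ almost surely, and $H\succeq\lambda I$ with $\lambda>0$.

**Assumption 3 (proportional dimension).** $d/n\to\alpha\in(0,1)$ and $x=H^{1/2}\tilde x$. The entries of $\tilde x$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Also $\lambda I\preceq H\preceq\Lambda I$ for fixed $\lambda,\Lambda>0$.

## 4 Limiting covariance via generating function derivations

Let $p_k(a)=[s^k](1-s+\eta as^{\tau+1})^{-1}$. In an eigenbasis of $A$, the map $\mathcal T_\tau/\eta$ multiplies the entry belonging to eigenvalues $a,b$ by
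$$K(a,b)=\eta\sum_{k\ge0}p_k(a)p_k(b).$$
This sum has a closed form. Put
$$\delta=\eta\big(\tau+\tfrac12\big),\qquad \theta=\arcsin\frac{\eta\sqrt{ab}}2,\qquad \beta=\frac{2\delta\theta}{\eta}=(2\tau+1)\theta .$$
Condition (2) says exactly that $\eta\|A\|<2$ and that $\beta<\pi/2$ at $a=b=\|A\|$.

**Lemma 2.** *Under (2), for $0<a,b\le\|A\|$,*
$$K(a,b)=\frac{\cos\beta}{\cos\theta\,\big(a+b-2\sqrt{ab}\,\sin\beta\big)}. \tag{6}$$
*In particular, $aK(a,a)=g(\beta)/(2\cos\theta)$.*

We now regard $\eta$ and $\delta$ as independent nonnegative variables, with $\beta=\delta\sqrt{ab}$ at $\eta=0$. Let $\mathcal B_{\eta,\delta}$ be entrywise multiplication by the right side of (6).

Write $a+b=2\sqrt{ab}\cosh q$ with $q=\frac12\log(a/b)$. Then (6) is a multiple of the Poisson kernel of a strip, whose Fourier representation is classical [19, §3.981]:
$$\frac{\cos\beta}{\cosh q-\sin\beta}=\int_{\mathbb R}\frac{\sinh((\frac\pi2+\beta)\omega)}{\sinh\pi\omega}\,e^{\mathrm iq\omega}\,d\omega,\qquad |\beta|<\frac\pi2 .$$
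The weight in this integral is
$$\frac{\cosh\beta\omega}{2\cosh(\pi\omega/2)}+\frac{\sinh\beta\omega}{2\sinh(\pi\omega/2)}=\sum_{k\ge0}\beta^k\chi_k(\omega).$$
Each $\chi_k$ is even and is positive for $\omega\neq0$. Next, define $c_{jk}$ by
$$\Big(\frac{2\arcsin(t/2)}t\Big)^k\Big(1-\frac{t^2}4\Big)^{-1/2}=\sum_{j\ge0}c_{jk}t^j .$$
These coefficients are nonnegative, $c_{0k}=1$, and
$$\frac{\beta^k}{\cos\theta}=\delta^k\sum_jc_{jk}\,\eta^j(ab)^{(j+k)/2}.$$
Substitution gives
$$K(a,b)=\sum_{j,k}\eta^j\delta^k\,\frac{c_{jk}}2\int_{\mathbb R}\chi_k(\omega)\,a^{(j+k-1+\mathrm i\omega)/2}\,b^{(j+k-1-\mathrm i\omega)/2}\,d\omega .$$
The expansion converges absolutely, since taking absolute values produces the finite number $K(\sqrt{ab},\sqrt{ab})$. We have proved the following.

**Proposition 1.** *Suppose that $\eta\|A\|<2$ and that $\beta<\pi/2$ at $a=b=\|A\|$. Then $\mathcal B_{\eta,\delta}=\sum_{j,k\ge0}\eta^j\delta^k\mathcal P_{jk}$, where*
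$$\mathcal P_{jk}(N)=\frac{c_{jk}}2\int_{\mathbb R}\chi_k(\omega)\,A^{(j+k-1+\mathrm i\omega)/2}\,N\,A^{(j+k-1-\mathrm i\omega)/2}\,d\omega$$
*is a positive map depending only on $A$. When $\delta=\eta(\tau+\frac12)$, we have $\mathcal T_\tau=\eta\mathcal B_{\eta,\delta}$.*

## 5 Test loss and generalization error of delayed SGD

We begin with a result that makes no assumption on the data. The remaining proofs are in the Supplementary materials.

**Theorem 1.** *For every training set $S$ there are PSD matrices $M_{jk}$, depending only on $S$, such that every stable pair $(\eta,\tau)$ satisfies*
$$C_\tau=\eta\sum_{j,k\ge0}\eta^j\delta^kM_{jk},\qquad \delta=\eta\big(\tau+\tfrac12\big). \tag{7}$$
*Moreover:*

1. *If $(\eta,\tau)$ is stable, $0<\eta'\le\eta$ and $\eta'(\tau'+\frac12)\le\eta(\tau+\frac12)$, then $(\eta',\tau')$ is stable. Its limiting covariance is at most $(\eta'/\eta)C_\tau$.*
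2. *Fix $\eta$ and any point $z=(x,y)$. On the stable delays, all forward differences of $\tau\mapsto\ell_\tau(z)$ are nonnegative. The inequality $\ell_{\tau+1}(z)\ge\ell_\tau(z)$ is strict whenever $x^\top C_\tau x>0$.*

Thus a longer fixed delay cannot lower the steady-state loss under any test distribution, even one unrelated to the training data.

**Remark 1.** Part 1 separates the effect of the delay from that of the learning rate. If $\eta$ is proportional to $1/(\tau+\frac12)$, essentially as in [1], then $C_\tau$ decreases at least in the same proportion. By part 2, using that smaller learning rate with no delay is at least as good in the steady state.

By (5), the generalization error depends on whether the added covariance is weighted more heavily by $A$ or by $H$. With homoscedastic labels it is weighted more heavily by $A$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $v=\mathbb E\|xx^\top-H\|_F^2$. If $\eta\mu(\tau+2)\le\frac12$, then the delays $\tau$ and $\tau+1$ are almost surely stable, and*
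$$\mathbb E\big[G_S(\tau)-G_S(\tau+1)\big]=\frac{\eta^2\sigma^2}{4n}\,(v+\mu^2R).$$
*For a constant $c$ depending only on $\mu/\lambda$, the remainder satisfies*
$$-c\big(\eta\mu+n^{-1/2}\big)\le R\le c\big(\eta\mu(\tau+1)+n^{-1/2}\big).$$

For $d\ge2$ we have $v\ge\lambda^2$, as one sees by testing $xx^\top-H$ on a unit vector orthogonal to $x$. Hence, once $\eta\mu$ and $1/n$ are small in terms of $\mu/\lambda$, the generalization error strictly decreases at every step of this range of delays. The range includes all delays permitted in [1].

**Remark 2.** The theorem is stated for the difference because $\mathbb EF(\hat w)$ can be infinite for nearly singular designs. That term does not depend on $\tau$.

The effect in Theorem 2 is of order $1/n$. In high dimension it is of order one. Let $\bar G(\tau)$ be the expectation of $G_S(\tau)$ over the labels, given the inputs.

**Theorem 3.** *Let Assumptions 1 and 3 hold. Let $\eta=\gamma/d$ with $\gamma>0$ fixed, and let $\eta(\tau+\frac12)\to\delta$, where $\delta\Lambda(1+\sqrt\alpha)^2<\pi/2$. Define*
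$$\rho(\delta)=\frac\gamma{2d}\operatorname{tr}\big(Ag(\delta A)\big),\qquad
\Gamma(\delta)=\frac\gamma{2d}\operatorname{tr}\big((A-H)(g(\delta A)-g(\delta H))\big).$$
*Suppose that $\rho(\delta)\le\rho_0$ with probability tending to one, for a constant $\rho_0<1$. Then $(\eta,\tau)$ is stable with probability tending to one, and*
$$\bar G(\tau)=\frac{\sigma^2}2\left[\frac{\alpha(2-\alpha)}{1-\alpha}-(1-\alpha)\frac{\Gamma(\delta)}{1-\rho(\delta)}\right]+o_P(1). \tag{8}$$
*Both $\rho$ and $\Gamma$ have nonnegative Taylor coefficients, with $\Gamma(0)=0$ and $\Gamma'(0)\ge\gamma\lambda^2\alpha/2-o_P(1)$. The main term of (8) therefore decreases in $\delta$ with slope bounded away from zero.*

The first term in (8) is the gap of ordinary least squares. SGD without delay has the same limiting gap for every $\gamma$ covered by the theorem, so the whole reduction is due to the delay.

## 6 Extension to random delays

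Let the delays $\tau_t$ be i.i.d. with law $\nu$ on $\{0,\dots,\bar\tau\}$, independent of the sample and the indices. Start from $w_0=\dots=w_{\bar\tau}$. The generating function becomes
$$\pi(s)=\Big(I-sI+\eta A\sum_j\nu_js^{j+1}\Big)^{-1}.$$
Since every fixed delay hurts, one might expect every random delay to hurt as well. This is false.

**Theorem 4.**

(a) *Fix $S$ and $z=(x,y)$, and suppose that $\pi$ has no pole in the closed unit disc. If $\nu_0\ge\nu_1\ge\dots\ge\nu_{\bar\tau}$, or if $x$ is an eigenvector of $A$, then*
$$\liminf_t\mathbb E_{\mathcal A}f(w_t;z)\ge f(\hat w;z)+\tfrac\eta2\,x^\top M_{00}x .$$
*The right side does not depend on $\nu$, and it equals $\ell_0(z)-\mathcal O(\eta^2)$ as $\eta\to0$.*

(b) *For every $\varepsilon>0$ there are a finitely supported $\mathcal D$ and a sample size $n$ with the following property. Let $\nu_0=\frac45$, $\nu_{\bar\tau}=\frac15$ and $\eta=1/\bar\tau$. Let $w_t^0$ denote SGD without delay at the same learning rate. For all sufficiently large $\bar\tau$,*
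$$\limsup_t\mathbb E\big[F(w_t)-F(\hat w)\big]<\varepsilon\,\lim_t\mathbb E\big[F(w^0_t)-F(\hat w)\big].$$

By (a), no eigendirection gains at leading order, whatever the delay law. The gain in (b) comes from correlations between eigendirections. This also shows why comparing one eigendirection at a time cannot prove Theorem 1. The distribution in (b) is specially constructed, and we do not claim that such gains are typical.

## 7 Worked examples

We give two analytic examples in place of experiments.

**A generalization error that changes sign.** In Theorem 3, take $H=I$ and $1\le\gamma<2$. Let $\mathrm{MP}$ be the Marchenko–Pastur law with ratio $\alpha$. Then
$$\rho(\delta)\to\frac\gamma2\int a\,g(\delta a)\,d\mathrm{MP}(a),\qquad
\Gamma(\delta)\to\frac\gamma2\int(a-1)\,g(\delta a)\,d\mathrm{MP}(a).$$
The first limit equals $\gamma/2<1$ at $\delta=0$. Jensen's inequality for the probability measure $a\,d\mathrm{MP}(a)$ bounds it below by $\frac\gamma2g(\delta(1+\alpha))$.

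Put $\delta_{\max}=\pi/(2(1+\sqrt\alpha)^2)$. Since $\delta_{\max}(1+\alpha)\ge\pi/4$ and $g(\pi/4)=1+\sqrt2>2$, the limit of $\rho$ reaches one at some $\delta_c<\delta_{\max}$. On $[0,\delta_c)$, the limiting gap therefore decreases from a positive value to $-\infty$. At exactly one value of $\delta$, the limiting training and test losses agree, although both are worse than without delay.

**The gap can also increase.** Let $d=1$, $n\ge2$ and $0<p<1/n$. Let $(x,y)=(2,0)$ with probability $1-p$, and let $(x,y)=(1,\pm1)$ with probability $p/2$ each. If $S$ contains no noisy point, then $C_\tau=0$. Otherwise $A\le4-3/n<4-3p=H$, and $C_\tau>0$ with positive probability. By (5) and Theorem 1, the generalization error strictly increases over the delays that are stable for all samples. Thus, unlike the increase in test loss, the decrease in the gap depends on the distribution.

## 8 Conclusion and future work

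For least squares at a fixed learning rate, delay can indeed reduce the generalization error, as proposed in [1]. In the steady state, a fixed delay does so only by worsening the fit to the training data, and it lowers the expected loss at no test point. Random delays can lower the test loss by correlating different eigendirections.

Our results concern the last iterate as $t\to\infty$. They do not describe early stopping or non-quadratic losses. It also remains open to characterize all delay laws for which Theorem 4(a) holds at every test point.

# Supplementary materials

## A. Proof of Lemma 1

By [7], for $a>0$ the polynomial $1-s+as^{\tau+1}$ has no zero in the closed unit disc if and only if $a<2\sin\frac\pi{4\tau+2}$. Hence (2) is equivalent to $\sum_k\|\pi_k\|^2<\infty$, and it implies geometric decay of $\pi_k$.

Set $\pi_k=0$ for $k<0$, and define positive maps
$$\mathcal K_j(N)=\eta^2\pi_{j-\tau-1}\mathcal V(N)\pi_{j-\tau-1}.$$
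Under (2), their sum is $\mathcal T_\tau\mathcal V$. The difference $e_t$ of two runs satisfies (1) with the residual terms removed. Let $E_t$ be the sum of $\mathbb E_{\mathcal A}e_te_t^\top$ as $e_0$ ranges over an orthonormal basis. Orthogonality of martingale differences gives
$$E_t=\pi_t^2+\sum_{j=1}^t\mathcal K_j(E_{t-j}).$$
If $Q=\sum_tE_t$ is finite, then (2) holds and $\mathcal T_\tau\mathcal V(Q)\preceq Q-I\preceq(1-1/\|Q\|)Q$. The spectral radius is therefore less than one.

Conversely, suppose both conditions hold. The convolution series $\mathcal R=\sum_{m\ge0}\mathcal K^{*m}$ is a sequence of positive maps with sum $(\mathrm{Id}-\mathcal T_\tau\mathcal V)^{-1}$. It is absolutely summable because $\|\mathcal R_j\|\le\operatorname{tr}\mathcal R_j(I)$. Thus $E=\mathcal R*\pi^2$ is summable, which proves stability.

Finally, $\mathbb E_{\mathcal A}u_t=\pi_tu_0\to0$. Put $N_t=\mathbb E_{\mathcal A}u_tu_t^\top$. Then
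$$\mathbb E_{\mathcal A}\xi_t\xi_t^\top=\Sigma+\mathcal V(N_{t-\tau})+o(1),$$
since the cross term is linear in $\mathbb E_{\mathcal A}u_{t-\tau}$. By (1), $N=Y+\mathcal K*N$ for a sequence $Y_t\to\mathcal T_\tau\Sigma$. Hence $N=\mathcal R*Y$, and dominated convergence gives (3). ∎

## B. Proof of Lemma 2

By rescaling $a$ and $b$, assume $\eta=1$. Set $p_k=0$ for $k<0$. For all integers $k$,
$$p_{k+1}(a)=p_k(a)-ap_{k-\tau}(a)+\mathbf 1_{k=-1}.$$
Let $U(j)=\sum_kp_k(a)p_{k+j}(b)$, so that $K=U(0)$. Applying the recurrence to either factor gives
$$\begin{aligned}U(j+1)&=U(j)-bU(j-\tau)+p_{-j-1}(a),\\ U(j-1)&=U(j)-aU(j+\tau)+p_{j-1}(b).\end{aligned} \tag{9}$$
The first equation at $j=-1$ and the second at $j=0$ yield
$$aU(\tau)+bU(-\tau-1)=1. \tag{10}$$

Put $P_j=\sqrt a\,U(j)$ and $Q_j=\sqrt b\,U(j-\tau-1)$. For $0\le j\le\tau$, equations (9) become
$$Q_{j+1}=Q_j+2\sin\theta\,P_j,\qquad P_{j+1}=P_j-2\sin\theta\,Q_{j+1}.$$
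Since $\cos\theta>0$, the general solution is
$$P_j=c_1\cos2j\theta-c_2\sin2j\theta,\qquad Q_j=c_1\sin(2j-1)\theta+c_2\cos(2j-1)\theta .$$
The boundary values $P_0=\sqrt aK$ and $Q_{\tau+1}=\sqrt bK$ give
$$c_1=\sqrt aK,\qquad c_2=\frac{\sqrt b-\sqrt a\sin\beta}{\cos\beta}\,K.$$
Using $2\tau\theta=\beta-\theta$, we obtain
$$P_\tau=K\Big(\frac{\sqrt a-\sqrt b\sin\beta}{\cos\beta}\cos\theta+\sqrt b\sin\theta\Big),\qquad
Q_0=K\Big(\frac{\sqrt b-\sqrt a\sin\beta}{\cos\beta}\cos\theta-\sqrt a\sin\theta\Big).$$
Equation (10) reads $\sqrt aP_\tau+\sqrt bQ_0=1$, which is (6). ∎

## C. Proof of Theorem 1

Insert Proposition 1 into (3). Every resulting term is a monomial in $\eta$ and $\delta$ times a composition of positive maps applied to $\Sigma$. All terms are PSD, so they may be rearranged. Each factor $\mathcal T_\tau$ contributes at least one power of $\eta$, so each monomial collects finitely many terms. This proves (7).

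For part 1, $\beta$ is nondecreasing in both $\eta$ and $\delta$, so (2) holds for $(\eta',\tau')$. Let $\mathcal T'$ be the corresponding map. By Proposition 1, $\mathcal T_\tau-\mathcal T'$ is positive. Thus
$$0\preceq(\mathcal T'\mathcal V)^m(I)\preceq(\mathcal T_\tau\mathcal V)^m(I)\to0,$$
and Lemma 1 gives stability. The covariance bound follows termwise from (7).

For part 2, every forward difference of $(\tau+\frac12)^k$ is nonnegative, so (4) and (7) give the first claim. For strictness, put $N=\Sigma+\mathcal V(C_\tau)$, so that $C_\tau=\mathcal T_\tau N$. Since $C_{\tau+1}\succeq C_\tau$,
$$C_{\tau+1}\succeq\mathcal T_{\tau+1}N\succeq C_\tau+\eta^2\mathcal P_{01}(N).$$
If $x^\top\mathcal P_{01}(N)x=0$, then $N^{1/2}A^{-\mathrm i\omega/2}x=0$ for all $\omega$. Exponentials with distinct frequencies are linearly independent, so $N$ annihilates the component of $x$ in each eigenspace of $A$. Then $x^\top C_\tau x=x^\top\mathcal T_\tau(N)x=0$. ∎

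## D. Proof of Theorem 2

Rescale so that $\mu=\sigma=1$. Then $d\le1/\lambda$, and all implicit constants below depend only on $\lambda$.

The maps $\mathcal T_\tau$ and $\mathcal V$ depend only on the inputs. Averaging (3) over the labels therefore replaces $\Sigma$ by
$$\bar\Sigma=\frac{\sigma^2}n\sum_i(1-h_i)X_i,\qquad h_i=\frac{x_i^\top A^+x_i}n\in[0,1]. \tag{11}$$

**Step 1: uniform bounds.** For $0\le\eta\le\frac14$ and $0\le\delta\le1$, we have $\beta\le8\arcsin\frac18<1.01$ and $\cos\theta>0.99$. Formula (6) gives $\mathcal B_{\eta,\delta}(A)\preceq2I$. Also $\mathcal V(I)\preceq A$, so $\eta\mathcal B_{\eta,\delta}\mathcal V(I)\preceq\frac12I$. This proves the stability claim. Define
$$\mathcal W_{\eta,\delta}=(\mathrm{Id}-\eta\mathcal B_{\eta,\delta}\mathcal V)^{-1}\mathcal B_{\eta,\delta}.$$
It is a power series in $\delta$ whose coefficients are positive maps, and $\mathcal W_{\eta,1}(A)\preceq4I$. By convexity, for $\delta\le\frac12$ the positive map $\partial_\delta\mathcal W_{\eta,\delta}$ satisfies
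$$\partial_\delta\mathcal W_{\eta,\delta}(A)\preceq8I. \tag{12}$$
By (5),
$$\mathbb E[G_S(\tau)-G_S(\tau+1)]=\frac\eta2\int_{\eta(\tau+1/2)}^{\eta(\tau+3/2)}J(\delta)\,d\delta, \tag{13}$$
where
$$J(\delta)=\mathbb E\operatorname{tr}\big((A-H)\,\partial_\delta\mathcal W_{\eta,\delta}(\bar\Sigma)\big).$$

**Step 2: linearization in the sample.** Let $m(x)=(x^{\otimes2},x^{\otimes4})$, with empirical mean $\hat m$ and population mean $m_*$. These variables are bounded, so $\mathbb E\|\hat m-m_*\|^k=\mathcal O(n^{-k/2})$ for $k\le4$. In particular, the event $\mathcal E=\{A\succeq\frac\lambda2I\}$ fails with probability $\mathcal O(n^{-2})$.

On $\mathcal E$ we have $0\preceq A-\bar\Sigma\preceq\frac2{\lambda n}A$. By (12), restricting $J$ to $\mathcal E$ and replacing $\bar\Sigma$ by $A$ changes it by $\mathcal O(n^{-3/2})$.

The matrix $\partial_\delta\mathcal W_{\eta,\delta}(A)$ is a function $\Phi(\eta,\delta,\hat m)$. Let $\mathcal M$ be the compact convex set of moment pairs of laws on the unit ball with second moment at least $\frac\lambda2I$. We claim that $\Phi$ is smooth on a neighborhood of $[0,\frac14]\times[0,\frac12]\times\mathcal M$.

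Indeed, $\cos\beta$, $\sqrt{ab}\sin\beta$ and $\cos\theta$ are convergent power series in $\eta$, $\delta$ and $ab$. One obtains $\mathcal B_{\eta,\delta}$ by substituting left and right multiplication by $A$ for $a$ and $b$ in (6). The denominator is invertible because $a+b-2\sqrt{ab}\sin\beta>0$. The remaining inverse exists by Step 1, whose bounds hold throughout $\mathcal M$.

Expand $\Phi$ to first order at $m_*$, and remove the restriction to $\mathcal E$ at a cost of $\mathcal O(n^{-2})$. The constant term contributes nothing, since $\mathbb EA=H$. With $\Delta=xx^\top-H$, independence of the samples gives
$$J(\delta)=\frac1n\,\mathbb E\operatorname{tr}\big(\Delta\,D_m\Phi(\eta,\delta,m_*)[m(x)-m_*]\big)+\mathcal O(n^{-3/2}).$$

**Step 3: the sign.** Replacing $\eta$ by zero in the last expression costs $\mathcal O(\eta/n)$. At $\eta=0$, we have $\Phi=\frac12\partial_\delta g(\delta A)$. Therefore
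$$2nJ(\delta)=\sum_{k\ge1}kg_k\delta^{k-1}\sum_{l=0}^{k-1}\mathbb E\big\|H^{l/2}\Delta H^{(k-1-l)/2}\big\|_F^2+\mathcal O(\eta+n^{-1/2}).$$
The term $k=1$ is $v$. The other terms are nonnegative and sum to $\mathcal O(\delta)$. Substituting into (13) and undoing the scaling proves the theorem. ∎

## E. Proof of Theorem 3

We use three standard facts. Let $\tilde A=H^{-1/2}AH^{-1/2}$.

- The spectral distribution of $\tilde A$ converges to the Marchenko–Pastur law. This law has mean $1$, variance $\alpha$ and inverse moment $1/(1-\alpha)$ [20].
- The extreme eigenvalues of $\tilde A$ converge to $(1\pm\sqrt\alpha)^2$ (the Bai–Yin theorem [20]).
- For a fixed matrix $B$, the Hanson–Wright inequality [21] states that
$$\mathbb P\big(|\tilde x^\top B\tilde x-\operatorname{tr}B|>t\big)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\;t/\|B\|\}\big).$$

In particular, with probability tending to one, the spectrum of $A$ lies in a fixed compact interval of positive numbers $a$ with $\delta a<\pi/2$, and (2) holds. All $o(1)$ terms below are in probability.

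**Step 1: the sample points have equal leverage.** Let $L=(x_i^\top x_j/n)_{i,j}$. We claim that, for every continuous $\varphi$,
$$\max_i\Big|\varphi(L)_{ii}-\frac1n\operatorname{tr}\varphi(L)\Big|=o(1). \tag{14}$$
For $\varphi(a)=1/(a+s)$ with $s>0$, the Schur complement formula gives
$$\varphi(L)_{ii}=\frac1{s(1+q_i)},\qquad q_i=\frac1nx_i^\top\Big(A-\frac{X_i}n+sI\Big)^{-1}x_i .$$
The inverse here is independent of $x_i$. By Hanson–Wright and a union bound, uniformly in $i$,
$$q_i=\frac1n\operatorname{tr}\Big(H\Big(A-\frac{X_i}n+sI\Big)^{-1}\Big)+o(1).$$
Restoring the rank-one term changes the right side by at most $\Lambda/(sn)$. Thus all $q_i$ agree up to $o(1)$, which proves (14) for these functions. Their span is dense in the continuous functions on any compact interval of $[0,\infty)$, so (14) holds in general.

Put $Q=\mathcal T_\tau(A)$. By Lemma 2, $Q=\frac\eta2(g(\delta A)+o(1))$ in operator norm. Since $x_i^\top\varphi(A)x_i/n=(L\varphi(L))_{ii}$ and $\eta n$ is bounded, (14) gives, uniformly in $i$,
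$$h_i=\alpha+o(1),\qquad x_i^\top Qx_i=\rho(\delta)+o(1).$$

**Step 2: solving the covariance equation.** Write $M=(c\pm\epsilon)N$ for $(c-\epsilon)N\preceq M\preceq(c+\epsilon)N$. Using (11) and $0\preceq AQA\preceq\mathcal O(\eta)A$, we get
$$\bar\Sigma=\sigma^2(1-\alpha\pm o(1))A,\qquad \mathcal V(Q)=(\rho\pm o(1))A .$$
Apply the positive map $\mathcal T_\tau$. Then $\mathcal T_\tau\mathcal V(Q)=(\rho\pm o(1))Q$, which proves stability. Summing (3) shows that the label average of $C_\tau$ is
$$\bar C_\tau=\Big(\frac{\sigma^2(1-\alpha)}{1-\rho}\pm o(1)\Big)Q .$$
Both $\operatorname{tr}(AQ)$ and $\operatorname{tr}(HQ)$ are bounded. Also $d^{-1}\operatorname{tr}((A-H)g(\delta H))$ has mean zero and variance $\mathcal O(1/(nd))$. Hence
$$\operatorname{tr}\big((A-H)\bar C_\tau\big)=\frac{\sigma^2(1-\alpha)\,\Gamma(\delta)}{1-\rho(\delta)}+o(1).$$
The label average of $F(\hat w)-F_S(\hat w)$ is
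$$\frac{\sigma^2}{2n}\big(\operatorname{tr}\tilde A^{-1}+d\big)\to\frac{\sigma^2}2\cdot\frac{\alpha(2-\alpha)}{1-\alpha}.$$
Together with (5), this gives (8).

**Step 3: monotonicity.** The coefficients of $\rho$ are clearly nonnegative. If $(a_i,e_i)$ and $(b_j,e_j')$ are the eigenpairs of $A$ and $H$, then
$$\operatorname{tr}\big((A-H)(A^k-H^k)\big)=\sum_{i,j}(a_i-b_j)(a_i^k-b_j^k)\langle e_i,e_j'\rangle^2\ge0 .$$
So the coefficients of $\Gamma$ are nonnegative as well. Finally,
$$\Gamma'(0)=\frac\gamma{2d}\|A-H\|_F^2\ge\frac{\gamma\lambda^2}{2d}\|\tilde A-I\|_F^2\to\frac{\gamma\lambda^2\alpha}2 .\qquad∎$$

## F. Proof of Theorem 4

Define $p_k$, $K_\nu$ and $\mathcal T_\nu$ from the new generating function as before. If $\pi$ has no pole in the closed unit disc, then $\mathbb E_{\mathcal A}u_t\to0$ and
$$u_t=\mathbb E_{\mathcal A}u_t-\eta\sum_{j=\bar\tau}^{t-1}\pi_{t-1-j}\xi_j. \tag{15}$$
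The martingale differences are now $\xi_t=r_{i_t}x_{i_t}+\xi_t'$, where
$$\xi_t'=X_{i_t}u_{t-\tau_t}-A\sum_j\nu_ju_{t-j}.$$
The cross term is linear in the means of the iterates, so
$$\mathbb E_{\mathcal A}\xi_t\xi_t^\top=\Sigma+\mathbb E_{\mathcal A}\xi_t'\xi_t'^\top+o(1)\qquad(t\to\infty). \tag{16}$$

### F.1 Part (a)

By (15) and (16), $\liminf_t\mathbb E_{\mathcal A}(x^\top u_t)^2\ge x^\top\mathcal T_\nu(\Sigma)x$. The matrix $M_{00}=\mathcal P_{00}\Sigma$ is obtained by multiplying the entries of $\Sigma$ by $1/(a+b)$. It therefore suffices to compare $K_\nu(a,b)$ with $1/(a+b)$, and we may take $\eta=1$.

Equations (9) and (10) remain valid after averaging their delayed terms over $\tau\sim\nu$. For $a=b$, Cauchy–Schwarz gives $|U(j)|\le U(0)$. Then (10) gives $K_\nu(a,a)\ge1/(2a)$, which settles the eigenvector case.

For the other case, let $\tau,\tau'$ be independent with law $\nu$. Telescoping (9) gives
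$$\mathbb EU(\tau)=U(0)-b\,\mathbb E\sum_{j=-\tau'}^{\tau-\tau'-1}U(j),\qquad
\mathbb EU(-\tau'-1)=U(0)-a\,\mathbb E\sum_{j=\tau-\tau'}^{\tau}U(j).$$
Substituting into (10), we obtain
$$K_\nu(a,b)-\frac1{a+b}=\frac{ab}{a+b}\sum_{k,l}\mathbb P(\tau\ge|k-l|)\,p_k(a)p_l(b).$$
A nonincreasing law is a mixture of uniform laws on sets $\{0,\dots,N-1\}$. For such a uniform law, $\mathbb P(\tau\ge|j|)=(1-|j|/N)_+$, which is a positive definite sequence. The kernel $ab/(a+b)$ is also PSD. By the Schur product theorem the right side is a PSD kernel, and a second application gives $\mathcal T_\nu\Sigma\succeq\eta M_{00}$. The last assertion of (a) follows from (7).

### F.2 Part (b)

**Step 1: the limit for a fixed sample.** For $\eta a\le1$ and $k\ge0$,
$$p_{k+1}=\big(1-\tfrac45\eta a\big)p_k-\tfrac15\eta a\,p_{k-\bar\tau}.$$
Induction gives $|p_k|\le1$, and summing absolute values gives $\sum_k|p_k|\le5/(3\eta a)$. Thus, for small $\eta$, $\pi$ has no pole in the closed disc, and
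$$\mathcal T_\nu(A)\preceq\tfrac53\eta I,\qquad \eta^2\sum_k\|\pi_k\|^2=\mathcal O_S(\eta).$$
Furthermore,
$$\mathbb E_{\mathcal A}\|\xi_t'\|^2\le\max_i\|x_i\|^4\sum_j\nu_j\,\mathbb E_{\mathcal A}\|u_{t-j}\|^2 .$$
For small $\eta$, (15) now shows first that $\mathbb E_{\mathcal A}\|u_t\|^2$ is bounded, and then that its limit superior is $\mathcal O_S(\eta)$. By (16), every limit point of $\mathbb E_{\mathcal A}u_tu_t^\top$ equals $\mathcal T_\nu\Sigma+\mathcal O_S(\eta^2)$.

Apply Parseval's identity with $s=e^{-\mathrm i\eta\omega}$ and $|\omega|\le\pi/\eta$. The rescaled denominator $(1-s)/\eta+as(\frac45+\frac15s^{\bar\tau})$ converges to $\mathrm i\omega+a\hat\nu(\omega)$, where $\hat\nu(\omega)=\frac45+\frac15e^{-\mathrm i\omega}$. Its modulus is at least $\max\{3a/5,\ 2|\omega|/\pi-a\}$. Dominated convergence gives
$$K_\nu(a,b)\to k_1(a,b):=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(\mathrm i\omega+a\hat\nu(\omega))\,\overline{(\mathrm i\omega+b\hat\nu(\omega))}}.$$
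Replacing $\hat\nu$ by $1$ gives the kernel without delay, $k_0(a,b)=1/(a+b)$.

Let $W_1(S)$ and $W_0(S)$ be the entrywise products of $\Sigma$ with $k_1$ and $k_0$, in an eigenbasis of $A$. The long-run covariances of the two algorithms are $\eta W_1(S)+o(\eta)$ and $\eta W_0(S)+o(\eta)$. By the integral formula, both matrices are continuous in $(A,\Sigma)$ at invertible $A$. If all $|y_i|\le1$, then $r_i^2\le\sum_jy_j^2\le n$. Hence $\Sigma\preceq nA$, and for arbitrary inputs
$$\|W_0(S)\|,\ \|W_1(S)\|\le2n. \tag{17}$$

**Step 2: the kernel $k_1-\varepsilon k_0$ is not PSD.** For complex $\zeta$, consider the following functions of $\omega$:
$$\Psi_1(\zeta)=\frac1{\mathrm i\omega\zeta+\hat\nu(\omega)},\qquad \Psi_0(\zeta)=\frac1{\mathrm i\omega\zeta+1}.$$
For $a,b>0$, their inner products in $L^2(\mathbb R)$ are
$$\langle\Psi_j(1/a),\Psi_j(1/b)\rangle=2\pi ab\,k_j(a,b).$$
The map $\Psi_0$ is holomorphic on $\operatorname{Re}\zeta>0$, with $\|\Psi_0(\zeta)\|^2=\pi/\operatorname{Re}\zeta$. The map $\Psi_1$ is holomorphic outside the closed set
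$$Z=\{0\}\cup\Big\{\frac{\sin\omega+\mathrm i(4+\cos\omega)}{5\omega}:\ \omega\neq0\Big\}.$$

The set $Z$ misses the half-plane $\operatorname{Re}\zeta>\frac15$. It also misses the closed ray $\{t+\mathrm i/6:t\ge0\}$, for the following reasons.

- For $\omega<0$, the imaginary part is negative.
- For $0<\omega\le\pi$, the imaginary part is at least $3/(5\pi)>\frac16$.
- For $\pi<\omega<2\pi$, the real part is negative.
- For $\omega\ge2\pi$, the imaginary part is at most $1/(2\pi)<\frac16$.

Hence the interval $[1,2]$ and the points $t+\mathrm i/6$ with $t>0$ lie in one component of $\{\operatorname{Re}\zeta>0\}\setminus Z$.

Put $\Psi=(\Psi_1,\Psi_0)$. By the identity theorem, a vector of $L^2\oplus L^2$ orthogonal to $\Psi([1,2])$ is orthogonal to all values of $\Psi$ on this component. So each $\Psi(t+\mathrm i/6)$ lies in the closed complex span of $\Psi([1,2])$.

As $t\downarrow0$, its first component stays bounded while the norm of its second component diverges. Some finite combination of values on $[1,2]$ therefore has first squared norm less than $\varepsilon$ times its second. The kernels $k_0,k_1$ are real and symmetric, so there are $a_1,\dots,a_d\in[\frac12,1]$ and a real vector $c$ with
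$$\sum_{j,l}c_jc_l\,k_1(a_j,a_l)<\varepsilon\sum_{j,l}c_jc_l\,k_0(a_j,a_l). \tag{18}$$

**Step 3: the distribution.** Define $\mathcal D_0$ as follows. With probability $\frac12$, let $x=\kappa\mathbf 1$ and let $y$ be a uniform sign. Otherwise let $y=0$ and draw $x$ from $d$ vectors chosen so that $\mathbb Exx^\top=\operatorname{diag}(a_j)$. This is possible for small $\kappa>0$. The population minimizer is zero, and the gradient covariance there is $\frac{\kappa^2}2\mathbf 1\mathbf 1^\top$.

Empirical frequencies concentrate exponentially fast. By continuity and (17), as $n\to\infty$,
$$\mathbb E\,W_i(S)\to\frac{\kappa^2}2\big(k_i(a_j,a_l)\big)_{j,l},\qquad i=0,1 .$$
By (18), we can fix $n$ such that
$$\mathbb E\,c^\top W_1(S)c<\varepsilon\,\mathbb E\,c^\top W_0(S)c. \tag{19}$$

Let $\mathcal D$ draw the point $(Rc,0)$ with probability $p$, and draw from $\mathcal D_0$ otherwise. The sample contains the new point with probability at most $np$. By (17), we can fix $p>0$ so small that (19) persists, with a margin independent of $R$.

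Now $H=(1-p)\operatorname{diag}(a_j)+pR^2cc^\top$. For large $R$, it follows that
$$\mathbb E\operatorname{tr}\big(HW_1(S)\big)<\varepsilon\,\mathbb E\operatorname{tr}\big(HW_0(S)\big).$$
Fix such an $R$. Only finitely many samples are possible, so Step 1 applies to all of them once $\bar\tau$ is large. Since $\mathbb E_{\mathcal A}u_t\to0$, the two long-run excess risks in (b) are $\frac\eta2\mathbb E\operatorname{tr}(HW_1(S))+o(\eta)$ and $\frac\eta2\mathbb E\operatorname{tr}(HW_0(S))+o(\eta)$. This proves the claim. ∎
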